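\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{On bounded genus variants of the monotone satisfiability problem with distinct variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the monotone satisfiability problem with at least three distinct variables per clause is solvable in polynomial time when the incidence graph embeds in a fixed surface. Planar instances are known to be always satisfiable, but a fixed surface can carry infinitely many minimal unsatisfiable instances. The algorithm rests on a structural result: a satisfiable monotone formula of Euler genus $g$, in which at most $k$ clauses have fewer than three variables, has a satisfying assignment under which all but at most $21g+12k$ clauses also contain a false literal. We deduce a dichotomy. For every finite set of permitted sign patterns of clauses with distinct variables, satisfiability is $\NP$-complete already in the plane or is polynomial on every fixed surface.
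\end{abstract}

\section{Introduction}

Satisfiability of formulae in conjunctive normal form stays $\NP$-complete when all clauses are monotone \cite{Gold}, and also when each of them has exactly three distinct variables \cite{Li}. The latter problem is called \textsc{Monotone 3-Sat}. Hardness is also known for planar formulae \cite{Lic}, and for planar monotone formulae with at most three variables per clause \cite{BK}. Darmann, Döcker and Dorn \cite{DDD} proved it for planar monotone formulae with two or three variables per clause and at most three appearances of each variable. They observed that the known rules for eliminating clauses with two variables create a $K_{3,3}$ minor, and asked whether hardness survives without such clauses. Pilz \cite{Pilz} answered this question: a planar formula is always satisfiable if each clause has three positive or three negative literals on distinct variables. He proved the same for planar formulae with at least four distinct variables in each clause.

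Unsatisfiable instances reappear once we admit a few short clauses or add a few crosscaps to the plane. For formulae with a fixed clause size of at least three and bounded variable appearances, a single unsatisfiable instance implies $\NP$-completeness \cite{KST}. We show that \textsc{Monotone 3-Sat} on a fixed surface behaves differently: it remains polynomial after it has ceased to be trivial.

Throughout, a clause is a set of literals on \emph{distinct} variables. Its \emph{type} is $(p,q)$ if it has $p$ positive and $q$ negative literals, and it is monotone if $p=0$ or $q=0$. Two clauses \emph{conflict} if some variable has the same sign in both and some other variable has opposite signs in them. Monotone clauses never conflict. An assignment \emph{saturates} a clause if it makes all its literals true. A surface is compact, connected and, unless stated otherwise, without boundary. It need not be orientable, and its Euler genus is $2-\chi$, where $\chi$ is the Euler characteristic. A formula is embedded in a surface if its variable--clause incidence graph is. We write $n$ for the size of the input.

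Our main result (Theorem~\ref{thm:alg}) is an $n^{O(g+k+1)}$ algorithm for formulae embedded in a surface of Euler genus $g$. Here $k$ may be taken to be the number of clauses with fewer than three literals plus the number of conflicting pairs of clauses, so $k=0$ for \textsc{Monotone 3-Sat}. Variable appearances need not be bounded. The reason behind the algorithm is that such a formula, if satisfiable, has a satisfying assignment with only $O(g+k)$ saturated clauses (Theorem~\ref{thm:sat}). Bounded genus cannot be replaced by an arbitrary excluded minor unless $\mathcal P=\NP$ (Theorem~\ref{thm:limits}). Finally, we classify all finite sets of clause types on all surfaces (Theorem~\ref{thm:dich}).

The closest algorithmic results concern not-all-equal satisfiability, where no clause may be saturated. Moret \cite{Moret} solved its planar version by a reduction to the maximum cut problem, which is tractable on every fixed surface \cite{GLV,Tesler}. We use this as a subroutine. Two-colourings without monochromatic faces on surfaces were studied by Kündgen and Ramamurthi \cite{KR}, and Thomassen \cite{Tho} proved a list version for planar triangles. The passage from such colourings to matchings of the dual graph is classical. It also underlies the classification of planar boolean constraint satisfaction \cite{DK,KKR}, where variables may be repeated and monotone clauses of length three are therefore hard. The new difficulty here is that a monotone clause tolerates a monochromatic face in only one of the two colours. When we remove some monochromatic faces, we must preserve the colours of all that remain.

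\section{Bounded genus variants}

We solve the following problem, which contains the variants mentioned above.

\begin{definition}[\textsc{Coherent Sat}$(g,k)$]\
\label{def:coh}
\begin{itemize}
\item \textbf{Input:} A formula $F$ with the following properties.
\begin{enumerate}
\item $F$ is given with an embedding in a surface of Euler genus at most $g$.
\item Apart from at most $k$ \emph{exceptional} clauses, each clause contains a set of three literals, its \emph{core}, such that no two cores conflict.
\end{enumerate}
\item \textbf{Question:} Is $F$ satisfiable?
\end{itemize}
\end{definition}

The exceptional clauses and the cores only have to exist; they are not part of the input. One can always declare the short clauses and one member of each conflicting pair exceptional, and choose the other cores arbitrarily.

\subsection{Recolouring triangulations}

Let $\Sigma$ be a surface of Euler genus $g$. A \emph{triangulation} $T$ is a loopless multigraph in $\Sigma$ whose faces are discs bounded by cycles of length three. We call its vertices \emph{points} and its faces \emph{triangles}. A \emph{signature} $s$ assigns an element of $\mathbb Z_2$ to every unordered pair of distinct points, and a \emph{colouring} $\sigma$ assigns one to every point. An edge $xy$ is \emph{tight} if $\sigma(x)+\sigma(y)=s(xy)$, and \emph{slack} otherwise. A triangle is \emph{full} if its three edges are tight. For $s=0$, full means monochromatic.

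Write $\tau\preceq\sigma$ if $\tau$ agrees with $\sigma$ on the points of every triangle that is full under $\tau$. This relation is transitive. Fix $T$, $s$, $\sigma$ and a set $Q$ of points. Our aim is a colouring $\tau\preceq\sigma$ that agrees with $\sigma$ on $Q$ and has $O(g+|Q|)$ full triangles.

Let $H$ be the dual of $T$, drawn in $\Sigma$. It is a connected loopless cubic multigraph. We identify its vertices with the triangles and its edges with the edges of $T$, and we let $D$ be the set of full vertices. For $B\subseteq V(H)$, let $\delta(B)$ be the set of edges of $H$ leaving $B$. As a subgraph of $T$ it has even degree at every point. Since $T$ has no loops, and parallel edges of $T$ are both tight or both slack,
\begin{equation}\label{eq:cut}
\text{$\delta(B)$ is neither a single edge nor a pair of a tight and a slack edge.}
\end{equation}
If $|\delta(B)|=3$, then $\delta(B)$ is a cycle of $T$.

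At a vertex of $H$ with exactly one tight edge, the two slack edges form the \emph{forbidden pair}. Other vertices have no forbidden pair. A path or cycle of $H$ is \emph{admissible} if it passes through no vertex along its forbidden pair. Exchanging tight and slack along disjoint admissible cycles creates no full vertex, and the full vertices on these cycles cease to be full.

A \emph{region} is the interior of a closed disc or closed annulus in $\Sigma$ whose boundary consists of cycles of $H$. It is \emph{admissible} if these cycles are admissible and it contains no point of $Q$. An admissible region is \emph{improving} if it has a full vertex on its boundary and none inside. Changing the colours of all points in an improving region exchanges tight and slack exactly along its boundary. This gives a colouring $\tau\preceq\sigma$ with fewer full triangles that agrees with $\sigma$ on $Q$.

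To find improving regions we use a standard translation of forbidden transitions into matchings (compare \cite{Sze}). Define a multigraph $A$ with a \emph{node} $v_e$ for every vertex $v$ of $H$ and every edge $e$ at $v$. For $v\in D$, identify these three nodes into one, also called $v$. There are two kinds of edges in $A$:
\begin{itemize}
\item a \emph{link} $u_ev_e$ for each edge $e=uv$ of $H$;
\item a \emph{turn} $v_ev_f$ for each $v\notin D$ and each pair $\{e,f\}$ at $v$ that is not forbidden.
\end{itemize}
The graph $A$ is connected. Suppose a matching $P$ covers all nodes outside $D$, and let $J(P)$ be the subgraph of $H$ formed by the edges whose links are \emph{not} in $P$. A vertex outside $D$ meets no edge of $J(P)$, or meets two that do not form its forbidden pair. A vertex of $D$ has degree two in $J(P)$ if $P$ covers it, and degree three otherwise.

For $\lambda\in\{\frac13,\frac12\}$ put $\lambda_e=2\lambda$ if $e$ is tight and $\lambda_e=\lambda$ if $e$ is slack. Define weights on $A$ by
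\[
w_\lambda(u_ev_e)=1-\lambda_e,\qquad
w_\lambda(v_ev_f)=\tfrac12(\lambda_e+\lambda_f-\lambda_{f'}),
\]
where $f'$ is the third edge at $v$. The second expression is positive for every turn and would be zero for a forbidden pair. Hence the turns at $v_e$ have total weight $\lambda_e$, and the total weight at every node outside $D$ is $1$. At a node of $D$ it is $1$ for $\lambda=\frac13$ and $0$ for $\lambda=\frac12$.

For a set $K$ of nodes, let $w_\lambda(K)$ be the total weight of the edges leaving $K$, and let $\mu(K)$ be the number of links leaving $K$. Every node meets one or three links, so $\mu(K)\equiv|K|\pmod 2$. Let $\widehat K$ consist of the vertices $v$ with $v_e\in K$ for at least two edges $e$. For each edge $e=uv$ of $H$ consider the four truth values
\[
[u\in\widehat K],\quad [u_e\in K],\quad [v_e\in K],\quad [v\in\widehat K].
\]
A difference between the second and third is a \emph{middle change}, of cost $1-\lambda_e$. A difference between the first two or the last two is an \emph{outer change}, of cost $\lambda_e$. There are $\mu(K)$ middle changes in total, and $\delta(\widehat K)$ consists of the edges with an odd number of changes. Moreover, $w_\lambda(K)$ is the total cost of all changes. Indeed, if $K$ splits the three nodes of a vertex, the turns that it cuts there are exactly those at the node in the minority.

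\begin{lemma}\label{lem:pm}
The vector $w_{1/3}$ is a convex combination of perfect matchings of $A$. Moreover, for every node $t$, every edge of $A$ has an end $x\neq t$ such that $A-t-x$ has a perfect matching.
\end{lemma}

\begin{proof}
The weights are nonnegative and sum to $1$ at every node. By Edmonds' description of the perfect matching polytope \cite{Edm}, it suffices to show $w_{1/3}(K)\ge1$ for odd $|K|$. Suppose $w_{1/3}(K)<1$. The number of middle changes is odd, and each change costs $\frac13$ or $\frac23$. So either there is a single change, or there are two changes of cost $\frac13$, namely a middle change on a tight edge and an outer change on a slack edge. Both cases contradict \eqref{eq:cut}.

All weights $w_{1/3}$ are positive, so every edge of the connected graph $A$ lies in a perfect matching. In such a graph, ``$x=y$ or $A-x-y$ has no perfect matching'' is an equivalence relation; this is the canonical partition of Kotzig and Lovász \cite[Section 5.2]{LP}. The two ends of an edge are inequivalent, so one of them is inequivalent to $t$.
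\end{proof}

For $s=0$ the next lemma is a well-known consequence of matching theory.

\begin{lemma}\label{lem:sphere}
If $\Sigma$ is the sphere and the triangle $v$ is not full, then some colouring without full triangles agrees with $\sigma$ on the points of $v$.
\end{lemma}

\begin{proof}
Under $w_{1/3}$ the turns at $v$ have total weight at most $\frac12(\frac23+\frac23+\frac13)<1$. By Lemma~\ref{lem:pm}, some perfect matching $N$ uses none of them. Then $J(N)$ is a union of disjoint admissible cycles that covers $D$ and avoids $v$. Change the colour of each point that is separated from $v$ by an odd number of these cycles.
\end{proof}

Disjoint cycles do not suffice in general, because they may all be non-contractible or enclose points of $Q$. We need a subgraph with many faces. A \emph{frame} is a subgraph $J$ of $H$ such that
\begin{itemize}
\item every vertex of $D$ belongs to $J$ and has degree two or three in it;
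\item every other vertex of $J$ has two edges in $J$, which are not its forbidden pair;
\item every component of $J$ meets $D$.
\end{itemize}
All paths and cycles of a frame are admissible, and all its cycles meet $D$. A \emph{pocket} is a set $B\subseteq V(H)\setminus D$ such that $\delta(B)$ consists of three tight edges. Let $b$ be the maximum number of pairwise disjoint pockets.

\begin{lemma}\label{lem:frame}
There is a frame $J$ with $|E(J)|-|V(J)|\ge(|D|-b)/5$.
\end{lemma}

\begin{proof}
Let $P$ be a maximum matching of $A-D$, and let it miss $\ell$ nodes of $A-D$. By the Tutte--Berge formula \cite{LP}, there is a set $S$ of nodes of $A-D$ such that $A-D-S$ has exactly $|S|+\ell$ odd components. All edges leaving these components end in $S\cup D$. Summing over the odd components $K$ therefore gives
\begin{equation}\label{eq:sums}
\sum_K w_{1/2}(K)\le|S|,\qquad \sum_K\mu(K)\le|S|+3|D|.
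\end{equation}
We claim that $4w_{1/2}(K)+\mu(K)\ge5$, unless $\widehat K$ is a pocket and this quantity equals $3$. Recall that $\mu(K)$ is odd. On a slack edge every change costs $\frac12$. On a tight edge a middle change costs $0$ and an outer change costs $1$.
\begin{itemize}
\item If $w_{1/2}(K)\ge1$, the claim is clear.
\item If $w_{1/2}(K)=\frac12$, there is one change on a slack edge, and all other changes are middle changes on tight edges. By \eqref{eq:cut} there are at least two of the latter. Hence $\mu(K)\ge3$.
\item If $w_{1/2}(K)=0$, then $\delta(\widehat K)$ consists of $\mu(K)$ tight edges. By \eqref{eq:cut}, either $\mu(K)\ge5$, or $\mu(K)=3$ and $\widehat K$ is a pocket.
\end{itemize}
The sets $\widehat K$ are disjoint. So the claim and \eqref{eq:sums} give $5(|S|+\ell)-2b\le5|S|+3|D|$, that is, $\ell\le(3|D|+2b)/5$.

Let $N$ be a perfect matching of $A$. Each of the $\ell$ missed nodes starts a path of the symmetric difference $P\sd N$ that ends in another node not covered by $P$. This end lies in $D$, since $P$ is maximum in $A-D$. Augmenting along these paths gives a matching $P'$ that covers all nodes outside $D$ and exactly $\ell$ nodes of $D$. In $J(P')$ the number of edges exceeds the number of vertices by $(|D|-\ell)/2\ge(|D|-b)/5$. Components that avoid $D$ are cycles, and deleting them gives the frame.
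\end{proof}

A face of a frame may surround a full vertex, whose colour we must not change. The next lemma overcomes this. A \emph{rung} of an annular region $\Omega$ is an admissible path that runs through $\Omega$ from a full vertex on one boundary cycle to a full vertex on the other, and that contains all full vertices in $\Omega$.

\begin{lemma}\label{lem:rung}
If an admissible annular region $\Omega$ has a rung, then there is an improving region.
\end{lemma}

\begin{proof}
We use induction on the number of full vertices in $\Omega$. If there is none, $\Omega$ is improving. Otherwise let $t$ be one, and let $R$ be the rung, with ends $d,d'$. Let $I$ be the set of vertices in $\Omega$ and $E_I$ the set of edges with an end in $I$. Each boundary vertex meets at most one edge of $E_I$.

We first modify $R$ so that $t$ gets degree three. The links of $E_I\setminus E(R)$, together with the turns taken by $R$ at its non-full vertices, form a matching $P$ that covers all nodes of $I$. Apply Lemma~\ref{lem:pm} to the link of a boundary edge. This gives a node $x$ of a boundary vertex and a perfect matching $N$ of $A-t-x$. In $P\sd N$ the node $t$ has degree one, and the other nodes of $I$ have degree zero or two. So the path of $P\sd N$ starting at $t$ leaves the nodes of $I$. Let $W$ be its initial segment up to the first node of a boundary vertex, and call that vertex $h$. Then $P\sd W$ misses $t$ and covers every other node of $I$ exactly once.

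Let $R'$ be the graph formed by the edges of $E_I$ whose links are not in $P\sd W$. It contains all full vertices of $\Omega$ and uses no forbidden pair. The vertex $t$ has degree three, the vertices of $\{d,d'\}\sd\{h\}$ have degree one, and all other vertices of $R'$ lie in $I$ and have degree two. Thus the component of $t$ is either a cycle through $t$ with a path from $t$ to the boundary, or a tree with three leaves. The other components are cycles and possibly one path between boundary vertices.

\emph{Case 1: some cycle of $R'$ meets $D$ and bounds a disc in $\Omega$.} Choose a minimal such disc. Any part of $R'$ in its interior consists of whole components that are cycles. By minimality these avoid $D$, so the disc is improving.

In the remaining cases we assume that there is no such cycle.

\emph{Case 2: $t$ lies on a cycle $Z$ of $R'$.} Then $Z$ separates the two boundary cycles. The path attached to $Z$ ends in $d$ or $d'$, since otherwise another component would join $d$ to $d'$ while avoiding $Z$. Say it ends in $d$. Let $\Omega'$ be the annulus between $Z$ and the boundary cycle through $d$. It is admissible. A path component of $R'$ contains $d'$ and so avoids $\Omega'$. A cycle component in $\Omega'$ avoids the $t$--$d$ path, so it bounds a disc and avoids $D$. Hence the $t$--$d$ path is a rung of $\Omega'$. As $t\notin\Omega'$, induction applies.

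\emph{Case 3: the component of $t$ is a tree with leaves $d,d',h$.} The cycles of $R'$ avoid its $d$--$d'$ path, so they bound discs and avoid $D$. Thus the tree contains all full vertices of $\Omega$. By symmetry, let $h$ lie on the same boundary cycle as $d$. The $d$--$h$ path of the tree passes through $t$ and cuts $\Omega$ into a disc $\Omega_1$ and an annulus $\Omega_2$. The $t$--$d'$ path runs through $\Omega_2$. Since $d$ and $t$ are full, the two new boundary cycles can use a forbidden pair only at $h$. There they use different pairs, so at least one of $\Omega_1,\Omega_2$ is admissible. If $\Omega_1$ is, it is improving. If $\Omega_2$ is, then the $t$--$d'$ path is a rung of it, and induction applies.
\end{proof}

\begin{lemma}\label{lem:count}
If $|D|>b+20g+10|Q|$, then there is an improving region.
\end{lemma}

\begin{proof}
Let $J$ be the frame of Lemma~\ref{lem:frame}, and put $\varepsilon=|E(J)|-|V(J)|$. Then $\varepsilon>4g+2|Q|$. A face of $J$ is a component $\Phi$ of $\Sigma\setminus J$. It satisfies $\chi(\Phi)\le1$, and Euler's formula reads $\sum_\Phi\chi(\Phi)=\varepsilon+2-g$.

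An edge of $J$ is an \emph{inner edge} of $\Phi$ if $\Phi$ lies on both of its sides. A vertex of $J$ is \emph{buried} in $\Phi$ if all its edges in $J$ are inner edges of $\Phi$. Since all degrees are two or three, an end of an inner edge is either buried, or has degree three and meets no other inner edge of any face. Let $r(\Phi)$ be the number of inner edges of $\Phi$ minus the number of vertices buried in $\Phi$. Then $r(\Phi)\ge0$. Deleting all inner edges and buried vertices leaves a graph in which every vertex has degree at least two. Hence $\sum_\Phi r(\Phi)\le\varepsilon$, and
\[
\sum_\Phi\bigl(2\chi(\Phi)-r(\Phi)\bigr)\ \ge\ \varepsilon+4-2g\ >\ 2(g+|Q|).
\]
Each term is at most $2$, and it is positive only if $\chi(\Phi)=1$ and $r(\Phi)\le1$. So more than $g+|Q|$ faces have these two properties.

As $J$ has maximum degree three, the corners of a face at any vertex are consecutive. The closure of $\Phi$ is therefore a surface whose boundary, possibly empty, consists of disjoint cycles of $J$. Its interior $\Phi^+$ is obtained from $\Phi$ by adding the open inner edges and the buried vertices, so $\chi(\Phi^+)=\chi(\Phi)-r(\Phi)$. These interiors are disjoint. Thus at most $g$ of them have positive Euler genus, and at most $|Q|$ of them meet $Q$. We can choose $\Phi$ such that $\Phi^+$ is an admissible disc with $r(\Phi)=0$, or an admissible annulus with $r(\Phi)=1$.

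A cycle of inner edges would lie in $\Phi^+$ and separate it, and would then separate $\Phi$. So the inner edges of $\Phi$ form a forest. Its leaves have degree three in $J$ and are thus full, and its other vertices are buried. A tree with $j$ leaves contributes $j-1$ to $r(\Phi)$. Also, all full vertices in $\Phi^+$ lie on this forest, because $D\subseteq V(J)$. If $r(\Phi)=0$, the forest is empty and $\Phi^+$ is improving. If $r(\Phi)=1$, the forest is a single path. It joins the two boundary cycles, since $\Phi$ is connected. So it is a rung, and Lemma~\ref{lem:rung} applies.
\end{proof}

\begin{theorem}\label{thm:col}
Let $T$ be a triangulation, with any signature, of a surface of Euler genus $g$. For every colouring $\sigma$ and every set $Q$ of points, there is a colouring $\tau\preceq\sigma$ that agrees with $\sigma$ on $Q$ and has at most $21g+11|Q|$ full triangles.
\end{theorem}

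\begin{proof}
We use induction on the number of triangles and then on $|D|$. The closed triangles of a pocket $B$ form a connected surface with one boundary cycle, namely $\delta(B)$. Also $|B|>1$, since $B$ contains no full triangle.

Suppose that for some pocket this surface is a disc with no point of $Q$ in its interior. Replace the disc by a single triangle $\Delta$, and let $\tau$ be the colouring given by induction. If $\Delta$ is full under $\tau$, then $\tau$ agrees with $\sigma$ on $\Delta$, and we extend $\tau$ into the disc by $\sigma$. Otherwise, close the disc to a sphere by one more triangle. Colour this triangle as $\tau$ colours $\Delta$, colour the other points arbitrarily, and apply Lemma~\ref{lem:sphere}. In both cases we obtain an extension of $\tau$ with no full triangle in $B$, and it has the required properties.

If there is no such pocket, then the surface of each pocket has positive Euler genus or an interior point in $Q$. Hence $b\le g+|Q|$. If $|D|\le21g+11|Q|$, take $\tau=\sigma$. Otherwise Lemma~\ref{lem:count} gives an improving region. Change the colours in it and apply induction.
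\end{proof}

\subsection{The algorithm}

\begin{theorem}\label{thm:sat}
Every satisfiable instance $F$ of \textsc{Coherent Sat}$(g,k)$ has a satisfying assignment that saturates at most $21g+12k$ clauses.
\end{theorem}

\begin{proof}
Let $\sigma$ satisfy $F$. We may assume that some clause is not exceptional. From each exceptional clause put the variable of one true literal into $Q$, and delete the clause. Replace each other clause $C$ as follows. If $\sigma$ satisfies the core of $C$, replace $C$ by its core. Otherwise let $\omega$ be a true literal of $C$. Name the literals of the core so that $\alpha,\beta,\gamma,\omega$ appear in this cyclic order around $C$ in the embedding. Replace $C$ by
\[
\{\alpha,\beta,y\},\quad\{\beta,\gamma,z\},\quad\{\bar y,\bar z,\omega\},
\]
where $y,z$ are new variables that $\sigma$ sets to true. These clauses imply $C$, and an assignment that saturates $C$ saturates at least one of them. They can be drawn in a neighbourhood of $C$ and its edges.

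The resulting formula $F'$ lies in the same surface, is satisfied by $\sigma$, and has three literals in each clause. If two of its clauses share two variables, then in both clauses the literals of these variables come from a core. So no two clauses of $F'$ conflict. For variables $x,x'$ in a common clause we may therefore put $s(xx')=0$ if they have equal signs in that clause, and $s(xx')=1$ otherwise. This does not depend on the clause.

Replace each clause vertex by a triangular face on its three variables, drawn close to its three edges. By adding subdivided edges in the other faces, make all faces discs. Then join a new point in each face that is not a clause to all corners of that face. This gives a triangulation. Extend $s$ and $\sigma$ to it arbitrarily. Under any colouring, the triangle of a clause is full exactly when its three literals have the same value.

Let $\tau$ be given by Theorem~\ref{thm:col}. A clause of $F'$ whose triangle is not full under $\tau$ contains a true literal. On a full triangle $\tau$ agrees with $\sigma$, so that clause is satisfied as well. As $\tau$ agrees with $\sigma$ on $Q$, it satisfies $F$. Each saturated clause of $F$ is exceptional or has a full triangle of its own. So there are at most $k+21g+11k$ of them.
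\end{proof}

The bound is optimal up to a constant factor. The lines of the Fano plane, read as positive clauses, form a toroidal formula in which every satisfying assignment saturates a clause. Take $\lfloor g/2\rfloor$ disjoint copies together with $k$ disjoint unit clauses.

Call a formula \emph{nae-satisfiable} if some assignment satisfies all its clauses and saturates none. The next lemma combines known results.

\begin{lemma}\label{lem:nae}
For a formula given with an embedding in a surface of Euler genus $g$, nae-satisfiability can be decided in time $2^{O(g)}n^{O(1)}$.
\end{lemma}

\begin{proof}
We reduce to the maximum cut problem, following the idea of Moret \cite{Moret}. Reject if a clause has fewer than two literals. A clause with literals $\alpha_1,\dots,\alpha_j$ in cyclic order, $j\ge4$, can be split into $\{\alpha_1,\alpha_2,y\}$ and $\{\bar y,\alpha_3,\dots,\alpha_j\}$ with $y$ new. This preserves nae-satisfiability and the surface, so we may assume that all clauses have two or three literals. Replace each clause vertex by an edge or a triangle, with one new vertex per literal. Join that vertex to its variable by a path of length two if the literal is positive, and of length one if it is negative. Every cut misses an edge of each of these triangles. The formula is nae-satisfiable exactly when some cut misses only one edge of each triangle and no other edge.

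The generating polynomial of the cuts of a graph embedded with Euler genus $g$, and hence the size of a maximum cut, is computable in time $2^{O(g)}n^{O(1)}$. Galluccio, Loebl and Vondrák \cite{GLV} do this for orientable surfaces, by counting weighted perfect matchings in a graph on the same surface. Tesler \cite{Tesler} expresses this count by $2^{g}$ Pfaffians on every surface.
\end{proof}

\begin{theorem}\label{thm:alg}
\textsc{Coherent Sat}$(g,k)$ can be solved in time $n^{O(g+k+1)}$.
\end{theorem}

\begin{proof}
Let $u$ be a new variable. For each set $\mathcal S$ of at most $21g+12k$ clauses, let $F_{\mathcal S}$ arise from $F$ by adding the literal $u$ to all clauses in $\mathcal S$. With one handle for each new edge, $F_{\mathcal S}$ embeds with Euler genus at most $g+2|\mathcal S|$. Test each $F_{\mathcal S}$ by Lemma~\ref{lem:nae}, and accept if one of them is nae-satisfiable.

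Suppose $F_{\mathcal S}$ is nae-satisfiable. After negating all values if necessary, $u$ is false, and then the assignment satisfies $F$. Conversely, if $F$ is satisfiable, take the assignment of Theorem~\ref{thm:sat}, let $\mathcal S$ be its set of saturated clauses, and set $u$ to false.
\end{proof}

Monotone cores never conflict, and an embedding in a fixed surface can be found in linear time \cite{Mohar}. This gives the following.

\begin{corollary}\label{cor:mono}
On every fixed surface, satisfiability is decidable in polynomial time for formulae in which each clause has at least three positive or at least three negative literals. In particular, this holds for \textsc{Monotone 3-Sat}.
\end{corollary}

\subsection{Hard variants and a dichotomy}

We first show that Corollary~\ref{cor:mono} is not explained by a finite list of unsatisfiable subformulae, and that two other relaxations of planarity lead to hardness.

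\begin{theorem}\label{thm:limits}
Infinitely many minimal unsatisfiable instances of \textsc{Monotone 3-Sat} embed in the non-orientable surface of Euler genus six. Moreover, \textsc{Monotone 3-Sat} is $\NP$-complete for incidence graphs without a $K_5$ minor, and for incidence graphs that become planar when one variable is deleted.
\end{theorem}

\begin{proof}
Li's rule \cite{Li} replaces a clause $\{x,y\}$ by $\{x,y,z_i\}$ for $i=1,2,3$ and $\{\bar z_1,\bar z_2,\bar z_3\}$, with new variables $z_i$. Negative clauses are treated symmetrically. The incidence graph of this gadget is a subdivided $K_{3,3}$ (compare \cite{DDD}). With an added edge $xy$ it is a subdivision of a graph with six vertices and ten edges. Such a graph embeds in the projective plane, as $K_6$ does, and this one has no $K_5$ minor.

Take three variables and the clauses $\{x,y\},\{\bar x,\bar y\}$ for each pair of them. This formula is planar and unsatisfiable. Apply Li's rule to its six clauses, using one crosscap for each, and pass to a minimal unsatisfiable subformula. Now replace a positive clause $\{x,y,z\}$ by
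\[
\{x,y,z'\},\quad\{x,y',z\},\quad\{x',y,z\},\quad\{\bar x',\bar y',\bar z'\},
\]
with $x',y',z'$ new. These clauses can be drawn in a disc with $x,y,z$ on its boundary. They exclude exactly the assignment $x=y=z=0$, and no three of them exclude it. So the formula stays minimal unsatisfiable, and the step can be repeated indefinitely.

For hardness we reduce from planar monotone formulae with two or three variables per clause \cite[Theorem 1]{DDD}. Applying Li's rule to all clauses with two variables gives a subgraph of a clique-sum of graphs without a $K_5$ minor. This proves the first hardness claim.

For the second, take a new variable $u$ and add it to every positive clause with two variables. To each negative clause with two variables add its own new literal $\bar z$, together with the gadget of Li's rule for $\{u,z\}$. Finally, add a clause $\{y_1,y_2,y_3\}$ on new variables and the gadgets for $\{\bar u,\bar y_i\}$, $i=1,2,3$. This last part is satisfiable exactly when $u$ is false, and then each $z$ must be true. So the new formula is equisatisfiable with the old one. After $u$ is deleted, each gadget is planar and attached at a single vertex.
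\end{proof}

We now consider arbitrary restrictions on the signs in a clause. Let $\mathcal T$ be a finite set of types $(p,q)\neq(0,0)$, and let $\Sigma$ be a surface.

\begin{definition}[\textsc{Sat}$(\mathcal T,\Sigma)$]\
\begin{itemize}
\item \textbf{Input:} A formula $F$ with the following properties.
\begin{enumerate}
\item $F$ can be embedded in $\Sigma$.
\item Each clause has distinct variables and a type in $\mathcal T$.
\end{enumerate}
\item \textbf{Question:} Is $F$ satisfiable?
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:dich}
\textsc{Sat}$(\mathcal T,\Sigma)$ is solvable in polynomial time for every fixed $\Sigma$ if one of the following holds for the types $(p,q)\in\mathcal T$:
\begin{enumerate}
\item all have $p\ge1$, or all have $q\ge1$;
\item all have $p\le1$, or all have $q\le1$;
\item all have $p+q\le2$;
\item all have $p+q\ge4$;
\item all have $\max\{p,q\}\ge3$.
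\end{enumerate}
Otherwise it is $\NP$-complete for every $\Sigma$, including the sphere.
\end{theorem}

\begin{proof}
The first three cases are classical \cite{Sch}: a constant assignment works, or the formula is Horn or dual Horn, or it is an instance of \textsc{2-Sat}. In case 4, consider any $m\ge1$ clauses, on $\nu$ variables in total, and let $g$ be the Euler genus of $\Sigma$. Euler's formula for bipartite graphs gives $4m\le2(m+\nu)-4+2g$, so $m-\nu\le g-2$. Satisfiability is polynomial whenever $m-\nu$ is bounded by a constant over all subformulae \cite{FKS}. Case 5 is Corollary~\ref{cor:mono}.

Suppose that all five conditions fail. A type with at most three literals is \emph{available} if a clause $C$ of that type has a planar gadget. By this we mean a planar formula with types in $\mathcal T$ and with the variables of $C$ on one face, such that an assignment of these variables extends to a satisfying assignment exactly when it satisfies $C$. A gadget or its mirror image can replace $C$ in any planar formula, so gadgets can be composed. Since condition 1 fails, $\mathcal T$ contains types $(p_0,0)$ and $(0,q_0)$. Each construction below therefore has a symmetric version with all signs reversed.

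First, one of the types
\begin{equation}\label{eq:small}
(1,0),\ (0,1),\ (2,0),\ (0,2),\ (1,1),\ (2,1),\ (1,2)
\end{equation}
is available. If $\mathcal T$ contains none of them, then it contains $(2,2)$ by the failure of condition 5, and $(3,0)$ or $(0,3)$ by the failure of condition 4. The clauses $\{x,y,u\}$ and $\{x,y,\bar u,\bar z\}$ form a planar gadget for $\{x,y,\bar z\}$, which settles this case.

Next, a unit clause is available. This is clear if $p_0=1$ or $q_0=1$, so assume otherwise. Put $q=q_0$ and $C_0=\{\bar z_1,\dots,\bar z_q\}$.
\begin{itemize}
\item From $(2,0)$: the clauses $C_0$ and $\{x,z_i\}$, $1\le i\le q$, form a gadget for $\{x\}$.
\item From $(1,1)$: the clauses $C_0$ and $\{\bar x,z_i\}$, $1\le i\le q$, form a gadget for $\{\bar x\}$.
\item From $(2,1)$: the clauses $C_0$ and $\{\bar z_i,z_{i+1},y\}$, $1\le i<q$, form a gadget for $\{\bar z_1,y\}$, and the previous item applies. To draw it, put the path through $z_1,\dots,z_q$ on a line, with $y$ above it and $C_0$ below it.
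\end{itemize}
By symmetry this covers \eqref{eq:small}. One kind of unit clause yields the other, by falsifying all but one literal in a clause of type $(p_0,0)$ or $(0,q_0)$. So we can shorten clauses at will.

Since condition 2 fails, both $\{x,y\}$ and $\{\bar x,\bar y\}$ are now available. Together they express $x\ne y$, which lets us reverse the sign of any appearance of a variable while preserving planarity. Since condition 3 fails, some type with three literals is available. Hence all types with at most three literals are available, and \textsc{Planar 3-Sat} \cite{Lic} reduces to the problem.
\end{proof}

\section{Conclusion}

With at least three distinct variables per clause, monotone satisfiability is polynomial on every fixed surface, also in the presence of a bounded number of arbitrary clauses. By Theorem~\ref{thm:dich}, whether a finite set of clause types is polynomial or $\NP$-complete does not depend on the surface. Unless $\mathcal P=\NP$, the two families that Pilz found to be always satisfiable in the plane are the only ones that become tractable through an embedding.

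Two questions remain open. The exponent in Theorem~\ref{thm:alg} grows with $g+k$, because the algorithm guesses the saturated clauses. Can the problem be solved in time $f(g,k)\,n^{O(1)}$? Also, what is the least Euler genus of an unsatisfiable instance of \textsc{Monotone 3-Sat}? By \cite{Pilz} and Theorem~\ref{thm:limits}, it lies between one and six.

\end{document}
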